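\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rk}{\mathsf{r}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\HH}{\mathbf{H}}

\SetKwRepeat{Do}{do}{while}
\title{A Short Proof for Strongly Stable Matchings\\ under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study many-to-one matching with ties on both sides, where the hospitals are
constrained by a matroid with a polynomial-time independence test. Kamiyama
proved that one can decide in polynomial time whether a strongly stable matching
exists, and find one if it does. We give a short proof of this theorem. Our
algorithm is a single loop, which solves a matroid intersection problem and
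moves the unmatched doctors to their next ties. Its analysis consists of one
exchange argument and one rank count. The same two arguments also give a short
correctness proof for Kamiyama's original algorithm.
\end{abstract}

\section{Introduction}

In the stable matching problem of Gale and Shapley~\cite{GS62}, two groups of
agents rank each other, and we seek a matching from which no pair wants to
deviate. Once the rankings contain ties, we must say which deviations count.
Irving~\cite{I94} studied three answers. Weak stability excludes a deviation in
which both agents gain, and super-stability excludes one in which neither loses.
Strong stability, the subject of this paper, lies between them: it excludes a
deviation in which one agent gains and the other does not lose. Some instances
have no strongly stable matching, so existence is an algorithmic question.

Matroids give a common language for quotas of hospitals, quotas of regions, and
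other nested constraints. Kamiyama~\cite{K22strong} considered the model in which
each doctor takes at most one edge of a bipartite graph, while the hospitals are
described by one matroid and one ranking, with ties, of the edges. He proved
that, given a polynomial-time independence test, one can find a strongly stable
matching or report that there is none in polynomial time. His algorithm has two
nested loops and two rules for deleting edges. One rule uses the minimal
minimizer of a submodular function, and the other uses the fundamental circuit
of a blocking edge. The longest part of the proof justifies the second rule, by
following this circuit through a sequence of exchanges along a cycle of an
auxiliary directed graph.

{\bf Our contribution.}
We give a short proof of Kamiyama's theorem in the same model
(Theorem~\ref{theorem:main}). The idea is that a rejected edge should keep its
place in the matroid. When we test a proposal, we contract the better proposals
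and also all the rejected edges that are at least as good. One deletion rule is
then enough: compute a maximum-size common independent set, and reject the
proposals of the doctors whom it misses. The rule is safe because the part of a
strongly stable matching that lies among the proposals can be substituted into
this set all at once (Lemma~\ref{lemma:exchange}). A rank count finishes the
proof (Lemma~\ref{lemma:count}).

Besides elementary matroid theory, we use only the fact that matroid
intersection is solvable in polynomial time. This fact is also used
in~\cite{K22strong}, and we need it only for the running time. Our proof of
Theorem~\ref{theorem:main} involves no submodular function minimization, no
min--max theorem, and no exchange graph.

The main theorem of~\cite{K22strong} is phrased as the correctness of the
particular algorithm given there. In Appendix~\ref{appendix:original} we derive
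that statement too, from the same two lemmas.

{\bf Related work.}
Polynomial-time algorithms for strong stability were given by Irving~\cite{I94}
for one-to-one matching, and by Irving, Manlove, and Scott~\cite{IMS03} and
Kavitha, Mehlhorn, Michail, and Paluch~\cite{KMMP07} for hospitals with
capacities. The algorithm of~\cite{K22strong} grew out of the work of
Olaosebikan and Manlove~\cite{OM20} on student-project allocation. The only
other proof of the theorem that we know is in Kamiyama's later paper~\cite{K26},
which extends it to two arbitrary matroids and to a common generalization of
strong stability and super-stability. That proof builds on the techniques
of~\cite{K22strong}, including minimal minimizers and exchange graphs.

Several of our ingredients come from earlier work. Proposing to a whole tie is
due to Irving~\cite{I94}, and our contraction of rejected edges plays the role of
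his deletion of a whole tie from the end of a list. Expressing stability by
matroid spans follows Fleiner~\cite{F03}. Letting the hospitals see all past
offers is familiar from~\cite{F03} and from the cumulative offer process of
Hatfield and Milgrom~\cite{HM05}. Our auxiliary matroid is that
of~\cite{K22strong}, modified by the contraction of rejected edges. Finally, a
loop in which the unmatched agents move to their next ties appears in the work of
Kawase and Sato~\cite{KS26}, who credit it to Igarashi et al. They choose the
matching of each round by a different rule, and their goal is a weakly stable
and Pareto efficient matching.

\section{Preliminaries}

We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. A \emph{weak
order} is a complete and transitive relation $\succsim$, and $\succ$ is its
strict part.

\subsection{Problem formulation}

The model is that of~\cite{K22strong}. Let $G$ be a finite simple bipartite
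graph between a set $D$ of \emph{doctors} and a set $H$ of \emph{hospitals}, with
edge set $E$. For $F\subseteq E$, let $F(d)$ be the set of edges of $F$ at the
doctor $d$. Put $F(Z):=\bigcup_{d\in Z}F(d)$ for $Z\subseteq D$, and
$D[F]:=\{d\in D\mid F(d)\neq\emptyset\}$.

Each doctor $d$ has a weak order $\succsim_d$ on $E(d)\cup\{\emptyset\}$ in which
$\emptyset$ is strictly last. The hospitals have a weak order $\succsim_H$ on $E$
and a matroid $\HH=(E,\mathcal{F})$. Membership in the family $\mathcal{F}$ of
independent sets can be tested in time polynomial in the size of $G$.

A \emph{matching} is a set $\mu\in\mathcal{F}$ with at most one edge at each
doctor. If $\mu(d)$ is non-empty, we identify it with its edge. Let
$e=(d,h)\in E\setminus\mu$.
\begin{itemize}
\item
The edge $e$ \emph{weakly blocks $\mu$ on $d$} if $e\succsim_d\mu(d)$, and
\emph{strongly blocks $\mu$ on $d$} if $e\succ_d\mu(d)$.
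\item
The edge $e$ \emph{weakly blocks $\mu$ on $\HH$} if $\mu+e\in\mathcal{F}$, or if
$\mu+e-f\in\mathcal{F}$ for some $f\in\mu$ with $e\succsim_H f$. It
\emph{strongly blocks $\mu$ on $\HH$} if the same holds with $e\succ_H f$.
\end{itemize}
We call $e$ a \emph{blocking edge for $\mu$} if it blocks $\mu$ strongly on one
of $d$ and $\HH$, and at least weakly on the other. A matching without blocking
edges is \emph{strongly stable}.

Let $E_1,E_2,\dots,E_m$ be the indifference classes of $\succsim_H$, listed from
worst to best. The edges in $E_i$ have \emph{level} $i$. For $X\subseteq E$, we
write $X_i$, $X_{>i}$, and $X_{\ge i}$ for the sets of edges in $X$ whose level is
equal to $i$, greater than $i$, and at least $i$, respectively.

\subsection{Basics of matroids}

The facts recalled here can be found in~\cite{O11}. Let $\rk$ be the rank
function of $\HH$, and let $\cl(X):=\{e\in E\mid \rk(X+e)=\rk(X)\}$ be the closure
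of $X$. A set $I$ is \emph{independent over $X$} if
$\rk(X\cup I)=\rk(X)+|I|$, that is, if $I$ is an independent set of the
contraction $\HH/X$. The first fact below follows from the submodularity of
$\rk$, and the second from the definition.
\begin{itemize}
\item[\bf (F1)]
If $I$ is independent over $Y$ and $X\subseteq\cl(Y)$, then $I$ is independent
over $X$.
\item[\bf (F2)]
If $I$ is independent over $X$ and $J$ is independent over $X\cup I$, then
$I\cup J$ is independent over $X$.
\end{itemize}
If $I\in\mathcal{F}$ and $I+e\notin\mathcal{F}$, then $I+e$ contains a unique
circuit $C$. For $f\in I$, we have $I+e-f\in\mathcal{F}$ if and only if $f\in C$.
For $X\subseteq I$, we have $e\in\cl(X)$ if and only if $C-e\subseteq X$. This lets
us state strong stability in terms of closures.

\begin{lemma}\label{lemma:closure}
Let $\mu$ be a matching, and let $e=(d,h)\in E_i$. Then $e$ is not a blocking
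edge for $\mu$ if and only if both of the following conditions hold.
\begin{itemize}
\item[\bf (S1)]
If $e\succsim_d\mu(d)$, then $e\in\cl(\mu_{\ge i})$.
\item[\bf (S2)]
If $e\succ_d\mu(d)$, then $e\in\cl(\mu_{>i})$.
\end{itemize}
\end{lemma}
\begin{proof}
An edge of $\mu$ is not blocking and satisfies both conditions, so let
$e\notin\mu$. It suffices to see that $e$ strongly blocks $\mu$ on $\HH$ exactly
when $e\notin\cl(\mu_{\ge i})$, and weakly blocks $\mu$ on $\HH$ exactly when
$e\notin\cl(\mu_{>i})$. If $\mu+e\in\mathcal{F}$, then all four statements are
true. Otherwise, let $C$ be the circuit in $\mu+e$. The first two statements both
say that $C-e$ has an edge of level less than $i$. The last two both say that
$C-e$ has an edge of level at most $i$.
\end{proof}

For the running time, we use the matroid intersection algorithm: given two
matroids on the same ground set with polynomial-time independence tests, a
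maximum-size common independent set can be found in polynomial time
(see, e.g., \cite{C86}).

\section{Algorithm}

For $F\subseteq E$, let $\Ch(F)$ consist of each doctor's best edges in $F$, that
is,
\[
\Ch(F):=\{e=(d,h)\in F\mid e\succsim_d f \text{ for all } f\in F(d)\}.
\]
The algorithm maintains a set $R$ of rejected edges. The current proposals are
the edges of $K=\Ch(E\setminus R)$.

\subsection{Subroutine}

Let $K$ and $R$ be disjoint subsets of $E$. Define
\[
W^i:=K_{>i}\cup R_{\ge i}\qquad(0\le i\le m).
\]
In particular, $W^0=K\cup R$. A set $I\subseteq K$ is \emph{$(K,R)$-admissible}, or
simply \emph{admissible}, if
\[
\text{$I_i$ is independent over $W^i$ for every level $i$.}
\]
The admissible sets are the independent sets of a matroid
$\HH\langle K,R\rangle$ on $K$, namely the direct sum of the minors
$(\HH/W^i)|K_i$. Testing admissibility takes $2m$ evaluations of $\rk$, each of
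which is done greedily. Intersecting $\HH\langle K,R\rangle$ with the partition
matroid of the doctors, we can therefore find in polynomial time a largest
admissible set with at most one edge at each doctor.

\subsection{Description of the algorithm}

Algorithm~\ref{alg:main} repeats this subroutine until every proposing doctor is
matched. Appendix~\ref{appendix:example} shows a small run.

\begin{algorithm}[ht]
Set $R:=\emptyset$.\\
\Do{$D[\mu]\neq D[K]$}
{
  Set $K:=\Ch(E\setminus R)$.\\
  Find a largest $(K,R)$-admissible set $\mu$ with at most one edge at each doctor.\\
  Add $K(d)$ to $R$ for every doctor $d\in D[K]\setminus D[\mu]$.
}
Output $\mu$ if it is a strongly stable matching, and {\bf null} otherwise.
\caption{Finding a strongly stable matching}
\label{alg:main}
\end{algorithm}

Every iteration but the last enlarges $R$, and the last leaves $R$ unchanged.
Hence there are at most $|E|+1$ iterations. The final test can be made directly
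from the definition, so the algorithm runs in polynomial time.

\section{Correctness}

\begin{theorem}\label{theorem:main}
Algorithm~\ref{alg:main} outputs a strongly stable matching in $G$ if there is
one, and outputs {\bf null} otherwise. In particular, given a polynomial-time
independence test for $\HH$, one can find a strongly stable matching, or decide
that none exists, in polynomial time.
\end{theorem}

We begin with the rank count.

\begin{lemma}\label{lemma:count}
Let $K,R\subseteq E$ be disjoint, and let $\mu$ be $(K,R)$-admissible. Then
$\mu\in\mathcal{F}$. If moreover $\rk(K\cup R)\le|\mu|$, then
$W^i\subseteq\cl(\mu_{>i})$ for $0\le i\le m$.
\end{lemma}
\begin{proof}
For each level $j$, we have $\mu_{>j}\subseteq W^j$, so $\mu_j$ is independent over
$\mu_{>j}$ by (F1). Hence $\rk(\mu)=\sum_j|\mu_j|$, that is, $\mu\in\mathcal{F}$.
Next, $W^j\cup\mu_j\subseteq W^{j-1}$ gives $\rk(W^j)+|\mu_j|\le\rk(W^{j-1})$.
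Summing over $j=1,\dots,i$ and using $\rk(W^0)\le|\mu|$, we obtain
$\rk(W^i)\le|\mu_{>i}|$. Thus the independent subset $\mu_{>i}$ of $W^i$ spans
$W^i$.
\end{proof}

For a strongly stable matching $\sigma$, define
\[
Q^\sigma:=\{e=(d,h)\in E\mid e\succ_d\sigma(d)\}.
\]
This set is disjoint from $\sigma$. If $P\subseteq E\setminus\sigma$ and
$K=\Ch(E\setminus P)$, then the definition of $\Ch$ gives the following.
\begin{itemize}
\item[\bf (C)]
$D[\sigma]\subseteq D[K]$. Every edge $e=(d,h)\in K$ satisfies
$e\succsim_d\sigma(d)$, and it lies in $Q^\sigma$ exactly when
$d\notin D[\sigma\cap K]$.
\end{itemize}

The next lemma says that all rejections are safe. Its proof is in
Section~\ref{section:reject}.

\begin{lemma}\label{lemma:reject}
If $\sigma$ is a strongly stable matching, then $R\subseteq Q^\sigma$ throughout
Algorithm~\ref{alg:main}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
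The algorithm tests its answer. So it suffices to assume that a strongly stable
matching $\sigma$ exists and to show that the final $\mu$ passes the test. Take
$K$, $R$, and $\mu$ from the last iteration. By Lemma~\ref{lemma:reject} and (C),
every edge $e=(d,h)\in K\cup R$ satisfies $e\succsim_d\sigma(d)$. Thus (S1) gives
$K\cup R\subseteq\cl(\sigma)$, and
\[
\rk(K\cup R)\le|\sigma|\le|D[K]|=|\mu|.
\]
By Lemma~\ref{lemma:count}, $\mu$ is a matching and $W^i\subseteq\cl(\mu_{>i})$
for all $i$.

We check (S1) and (S2) for $\mu$ and an edge $e=(d,h)\in E_i$. If $e\in R$, then
$e\in W^i\subseteq\cl(\mu_{>i})$, and both conditions hold. If $e\notin R$, then
$d\in D[K]=D[\mu]$, so $\mu(d)$ is a best edge of $E(d)\setminus R$. Hence the
premise of (S2) fails. The premise of (S1) holds only if $e\in K$, and then
$e\in W^{i-1}\subseteq\cl(\mu_{\ge i})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:reject}}
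\label{section:reject}

Fix a strongly stable matching $\sigma$, and write $Q:=Q^\sigma$. The exchange
argument is the following lemma. We use it here with $R=P$, and in
Appendix~\ref{appendix:original} with $R=\emptyset$.

\begin{lemma}\label{lemma:exchange}
Let $P\subseteq E\setminus\sigma$, $K=\Ch(E\setminus P)$, and $R\subseteq P\cap Q$.
If $I\subseteq Q$ is $(K,R)$-admissible, then so is $I\cup(\sigma\cap K)$.
\end{lemma}
\begin{proof}
Fix a level $i$. By (C), we may apply (S1) for $\sigma$ to the edges of $K$.
Applying also (S2) to the edges of $Q$, we get
\begin{equation}\label{eq:span}
K_{>i}\cup Q_{\ge i}\subseteq\cl(\sigma_{>i}).
\end{equation}
The left-hand side contains $W^i\cup I_i$. Since $\sigma\in\mathcal{F}$, the set
$(\sigma\cap K)_i$ is independent over $\sigma_{>i}$, and hence over $W^i\cup I_i$
by (F1). As $I_i$ is independent over $W^i$, so is $I_i\cup(\sigma\cap K)_i$ by
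(F2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:reject}]
Initially $R=\emptyset$. Suppose that $R\subseteq Q$ at the start of an iteration,
and let $K$ and $\mu$ be the sets computed in it. By Lemma~\ref{lemma:exchange},
the set
\[
\nu:=(\mu\cap Q)\cup(\sigma\cap K)
\]
is admissible. By (C), we have $\nu(d)=\sigma(d)$ for $d\in D[\sigma\cap K]$, and
$\nu(d)=\mu(d)$ for every other doctor $d$. So $\nu$ has at most one edge at each
doctor, and $D[\nu]=D[\mu]\cup D[\sigma\cap K]$. The choice of $\mu$ gives
$|\nu|\le|\mu|$, whence $D[\sigma\cap K]\subseteq D[\mu]$. By (C) again,
$K(d)\subseteq Q$ for every doctor $d\notin D[\mu]$. Thus all the edges added to
$R$ lie in $Q$.
\end{proof}

\section{Conclusion}

In the many-to-one model with a matroid constraint, at most $|E|+1$ unweighted
matroid intersections suffice to find a strongly stable matching or to show that
none exists. By Lemma~\ref{lemma:reject} and (C), every doctor likes the matching
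found at least as much as any other strongly stable matching. We have not tried
to optimize the running time, and it is natural to ask how much work consecutive
iterations can share.

\appendix

\section{Kamiyama's Algorithm}
\label{appendix:original}

This appendix is not needed for Theorem~\ref{theorem:main}. It shows that our
lemmas also prove \cite[Theorem~1]{K22strong} as literally stated. With its
nested loops written as one, Algorithm~2 of~\cite{K22strong} starts from
$P:=\emptyset$ and repeats the following round. Here ``admissible'' means
$(K,\emptyset)$-admissible, and $\rk^*$ is the rank function of
$\HH\langle K,\emptyset\rangle$. This matroid is called $\HH\langle K\rangle$
in~\cite{K22strong}.
\begin{itemize}
\item[\bf (K1)]
Set $K:=\Ch(E\setminus P)$. If $\rk(K)>|D[K]|$, output {\bf null} and halt.
\item[\bf (K2)]
Find a largest admissible set $\kappa$ with at most one edge at each doctor. If
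$|\kappa|<|D[K]|$, let $Z$ be the inclusion-wise minimal minimizer of
$\rho(Y):=\rk^*(K(Y))-|Y|$ over $Y\subseteq D[K]$, add $K(Z)$ to $P$, and start a
new round.
\item[\bf (K3)]
If some $b\in P\cap\cl(\kappa)$ is a blocking edge for $\kappa$, let $C$ be the
circuit of $\HH$ in $\kappa+b$, add the edges of lowest level in $C$ to $P$, and
start a new round.
\item[\bf (K4)]
Output $\kappa$ if $P\subseteq\cl(\kappa)$, and {\bf null} otherwise. Halt.
\end{itemize}
Each round but the last enlarges $P$. In (K2) we have $Z\neq\emptyset$, because by
Rado's theorem~\cite{R42} the non-empty sets $K(d)$ have an admissible
transversal whenever $\rho\ge0$. In (K3), some edge of $C-b\subseteq K$ has level
at most that of $b$.

\begin{theorem}[{Kamiyama~\cite[Theorem~1]{K22strong}}]\label{theorem:original}
This algorithm outputs a strongly stable matching in $G$ if there is one, and
outputs {\bf null} otherwise.
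\end{theorem}
\begin{proof}
Whenever (K3) is reached, $|\kappa|=|D[K]|\ge\rk(K)$. By Lemma~\ref{lemma:count},
$\kappa$ is then a matching and
\begin{equation}\label{eq:kappa}
K_{>i}\subseteq\cl(\kappa_{>i})\qquad(0\le i\le m).
\end{equation}
As at the end of the proof of Theorem~\ref{theorem:main}, it follows that no edge
outside $P$ blocks $\kappa$. If $\kappa$ is output, then (K3) and (K4) show that no
edge of $P$ blocks it either.

Now let $\sigma$ be a strongly stable matching, and write $Q:=Q^\sigma$. We must
show that the output is not {\bf null}. We first prove that (K2) and (K3) preserve
the condition $P\cap\sigma=\emptyset$.

{\bf Step (K2).}
Let $L:=Z\cap D[\sigma\cap K]$, and let $I$ be a largest admissible subset of
$K(Z\setminus L)$. Then $I\subseteq Q$ by (C), so $I\cup\sigma(L)\subseteq K(Z)$ is
admissible by Lemma~\ref{lemma:exchange}. Hence
$\rho(Z)\ge|I|+|L|-|Z|=\rho(Z\setminus L)$. The choice of $Z$ forces
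$L=\emptyset$, that is, $K(Z)\cap\sigma=\emptyset$.

{\bf Step (K3).}
Let $b=(d,h)$, let $i$ be the lowest level in $C$, and put
$X:=\kappa_{>i}\cup(\kappa\cap Q)_i$. It suffices to prove $b\in\cl(X)$. Indeed, then
$C-b\subseteq X$, so the newly added edges $C_i-b$ lie in $Q$.

Since $b$ blocks $\kappa$, either $b\succ_d\kappa(d)$ and $b\in E_{\ge i}$, or
$b\succsim_d\kappa(d)$ and $b\in E_{>i}$. Also $\kappa(d)\succsim_d\sigma(d)$ by (C).
So (S2) or (S1) for $\sigma$ gives $b\in\cl(\sigma_{>i})$. Together with
\eqref{eq:span}, this yields $X+b\subseteq\cl(\sigma_{>i})$. By (F1), $\sigma_i$ is
independent over $X+b$.

By Lemma~\ref{lemma:exchange} and (C), the set
$\nu:=(\kappa\cap Q)\cup(\sigma\cap K)$ is admissible and has size
$|D[K]|\ge\rk(K)$. Using $C-b\subseteq K_{\ge i}$, then Lemma~\ref{lemma:count} for
$\nu$, and then \eqref{eq:kappa}, we get
\[
b\in\cl(K_{\ge i})\subseteq\cl(\nu_{\ge i})\subseteq\cl(X\cup\sigma_i).
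\]
Therefore
\[
\rk(X+b)+|\sigma_i|=\rk((X+b)\cup\sigma_i)=\rk(X\cup\sigma_i)\le\rk(X)+|\sigma_i|,
\]
and $b\in\cl(X)$, as required.

Thus $P\cap\sigma=\emptyset$ in every round. Each edge of $P$ belonged to $K$ when
it was first added, so (C) and (S1) give $P\cup K\subseteq\cl(\sigma)$. Hence
$\rk(P\cup K)\le|\sigma|\le|D[K]|$. This excludes {\bf null} in (K1). It also
excludes {\bf null} in (K4), where $\kappa$ is an independent subset of $P\cup K$ of
size $|D[K]|$.
\end{proof}

\section{Example}
\label{appendix:example}

Take four doctors and three hospitals of capacity one, and abbreviate the edge
$(d_p,h_q)$ to $pq$. The doctors' lists are
\[
d_1\colon 11,\qquad d_2\colon 21\succ22,\qquad
d_3\colon 32\succ31\succ33,\qquad d_4\colon 43\succ41.
\]
The hospitals have two levels, $E_1=\{11,21,31,32,43\}$ and $E_2=\{22,33,41\}$. One
run of Algorithm~\ref{alg:main} is as follows.
\[
\begin{array}{c|l|l|l}
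\text{iteration} & K & \mu & \text{added to } R\\ \hline
1 & 11,21,32,43 & 11,32,43 & 21\\
2 & 11,22,32,43 & 22,43 & 11,32\\
3 & 22,31,43 & 22,43 & 31\\
4 & 22,33,43 & 22,33 & 43\\
5 & 22,33,41 & 22,33,41 & \text{none}
\end{array}
\]
The final matching is strongly stable. In iterations 2 and 3, the only proposal
to $h_1$ is inadmissible because of the rejected edge $21$ of the same level. If
rejected edges were left out of $W^i$, then the loop could reject $21$, $32$, and
$11$ in turn and stop at $\{22,31,43\}$, for which $11$ is a blocking edge.

\end{document}
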